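\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\D}{\mathbb D}
\newcommand{\W}{\mathcal W}
\newcommand{\X}{\mathcal X}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\mathrm d}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sgn}

\title{Optimal importance sampling for overdamped Langevin dynamics\\ in any dimension: sharp rates and smooth minimizers}
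\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averages under a Gibbs measure can be estimated by running an overdamped Langevin dynamics in a biased potential and reweighting the trajectory. Chak, Leli\`evre, Stoltz and Vaes determined the infimum of the asymptotic variance of this estimator in dimension~1. In this work, we treat any dimension and any finite number of observables. We first identify the infimum, using the duality of mass optimization; for one observable, it is twice the square of a Wasserstein distance. We then study how the infimum is reached on the torus. With a drift bounded by~$L$, it can be approached to within~$O(L^{-2})$, and this order is exact for an open set of observables in every dimension. Finally, whereas a single observable never admits a smooth optimal potential, we prove that two observables are enough in every dimension: a unique smooth optimal potential exists on a set of data that is open in the smooth topology and dense in the Kantorovich--Rubinstein norm.
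\end{abstract}

\section{Introduction}

\subsection{Context}
A basic task in statistical physics and Bayesian inference is to compute the average $I=\mu(f)$ of an observable~$f$ under a probability measure $\mu=\e^{-V}/Z$ on~$\D^d$, where $\D$ is either~$\R$ or $\T=\R/2\pi\mathbb Z$. When $\mu$ has several modes, it is common to add a biasing potential~$U$ to~$V$ and to simulate
\begin{equation}\label{eq:sde}
\d X_t=-\nabla(V+U)(X_t)\,\d t+\sqrt2\,\d W_t,
\end{equation}
whose invariant measure is $\mu_U=\e^{-V-U}/Z[U]$. We identify such measures with their densities. The average is then recovered from the estimator
\[
\mu_U^T(f)=\frac{\int_0^T(f\e^U)(X_t)\,\d t}{\int_0^T\e^{U(X_t)}\,\d t}.
\]
For suitable~$U$, the error $\sqrt T(\mu_U^T(f)-I)$ is asymptotically Gaussian, with a variance denoted by~$\sigma_f^2[U]$. Given observables $f_1,\dots,f_J$ with averages~$I_j$, and weights $\lambda_j>0$, the problem is to minimize
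\[
\sigma^2[U]=\sum_{j=1}^J\lambda_j\,\sigma^2_{f_j}[U].
\]

This problem was studied by Chak, Leli\`evre, Stoltz and Vaes~\cite{CLSV}. For $d=J=1$, they proved in \cite[Lemma~18 and Proposition~21]{CLSV} that
\begin{equation}\label{eq:clsv}
\inf_{U\in C_{\rm c}^\infty(\D)}\sigma_f^2[U]=\frac{2}{Z^2}\Bigl(\min_{A\in\R}\int_\D|F-A|\Bigr)^2,\qquad F(x)=\int_0^x(f-I)\e^{-V}.
\end{equation}
Their proof regularizes a singular potential and gives no rate of convergence. They obtained a similar formula for several observables on the real line, and resorted to numerical optimization in the other cases. They also showed that no smooth minimizer exists on~$\T^d$ when $J=1$ \cite[Section~3.4]{CLSV}, and observed numerically that the minimizer appears to be smooth when many observables are used \cite[Section~5.3]{CLSV}. Subsequent works optimize other criteria, such as the spectral gap over diffusion matrices~\cite{LPRSS}, or an ergodic control cost over biasing potentials~\cite{GHBN}.

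The other close antecedent of this paper is the mass optimization problem of Bouchitt\'e, Buttazzo and Seppecher~\cite{BBS,BB}. There, one distributes a given amount of material, described by an arbitrary measure, so as to minimize the compliance under a scalar or vector load. The solution is given by Beckmann's minimal flow problem~\cite{Beckmann} and by the Monge--Kantorovich equation; see also~\cite{EG}, \cite[Chapter~4]{Santambrogio} and, for vector measures,~\cite{Ciosmak}. As we shall see, $\sigma^2[U]$ is a compliance with material~$\mu_U$. In the sampling context, however, an optimal \emph{measure} is not enough, since the dynamics~\eqref{eq:sde} requires a positive density whose logarithmic gradient is under control. Our main concern is to know when the optimal measure has this property, and what it costs to enforce it otherwise.

The following assumption is in force throughout.
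\begin{assumption}
The potential $V$ is smooth and $\e^{-V}$ is integrable. The observables $f_1,\dots,f_J$ are smooth, $\mu$-integrable, and not all constant.
\end{assumption}
The data will enter only through the \emph{source}
\[
g=\bigl(\sqrt{\lambda_j}\,(f_j-I_j)\,\mu\bigr)_{1\leq j\leq J}\colon\D^d\to\R^J,
\]
which has integral zero, and through its Kantorovich--Rubinstein norm
\begin{equation}\label{eq:W}
\W(g)=\sup_{u\in\mathcal K}\int_{\D^d}g\cdot u,\qquad
\mathcal K=\bigl\{u\colon\D^d\to\R^J\text{ bounded and Lipschitz}:\ |\nabla u|\leq1\text{ a.e.}\bigr\}.
\end{equation}
Here $\nabla u$ is a $J\times d$ matrix and $|\cdot|$ is the Frobenius norm. We often write $\W$ for~$\W(g)$.

\subsection{Our contributions}
All the results below hold in every dimension $d\geq1$.
\begin{itemize}
\item We extend~\eqref{eq:clsv} to $\R^d$ and~$\T^d$ and to any~$J$: the infimum of $\sigma^2$ is $2\W(g)^2$ (Theorem~\ref{thm:value}). The duality behind this formula is that of~\cite{BBS,BB}. What we add at this stage is its application to the asymptotic variance, with smooth and compactly supported biasing potentials.

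\item On the torus, we construct from a minimal flow a potential with $|\nabla(V+U)|\leq L$ whose variance exceeds the infimum by~$O(L^{-2})$, with an explicit constant. For $J=1$, we prove a matching lower bound whenever a Kantorovich potential has a crease in $\{f\neq I\}$ (Theorem~\ref{thm:rate}). This happens for a nonempty open set of data.

\item On the torus and for every $J\geq2$, we prove that the infimum is attained by a unique smooth potential for a set of sources that is open in~$C^\infty$ and dense for the norm~$\W$ (Theorem~\ref{thm:smooth}). The obstruction found in~\cite{CLSV} is thus specific to $J=1$. The optimality system cannot be elliptic everywhere when $J\leq d$, and the regularity comes instead from H\"ormander's bracket condition.
\end{itemize}
To our knowledge, the last two results are also new for the mass optimization problem.

\paragraph{Plan of the paper.}
The infimum is computed in Section~\ref{sec:value}. Section~\ref{sec:rate} concerns bounded drifts, and Section~\ref{sec:smooth} smooth minimizers. Examples are given in Section~\ref{sec:examples}, including an answer to a question of~\cite{CLSV} on free energy biasing. Section~\ref{sec:conclusion} lists what remains open, and Appendix~\ref{app} contains a subelliptic estimate.

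\section{The minimal asymptotic variance in any dimension}\label{sec:value}

\subsection{Mathematical setting}
As in \cite[Assumption~7]{CLSV}, let $\mathfrak U_0$ be the set of smooth potentials~$U$ such that $\e^{-V-U}$ is integrable, $\mu_U$ satisfies a Poincar\'e inequality, $(f_j-I_j)\e^U\in L^2(\mu_U)$ for all~$j$, and \eqref{eq:sde} has a unique strong solution from every initial point. On the torus, $\mathfrak U_0=C^\infty(\T^d)$. On~$\R^d$, the condition $0\in\mathfrak U_0$ implies that $C_{\rm c}^\infty\subset\mathfrak U_0$, by the Holley--Stroock argument and because the drift is modified only on a compact set.

We use \cite[Lemma~11]{CLSV} in the following form, obtained after multiplying the solution of the $j$-th Poisson equation by $\sqrt{\lambda_j}Z[U]/Z$. For $U\in\mathfrak U_0$, there is a smooth map $\phi_U\colon\D^d\to\R^J$ with components in $H^1(\mu_U)$, unique up to a constant, such that
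\begin{equation}\label{eq:poisson}
-\dv(\mu_U\nabla\phi_U)=g,\qquad\text{and it holds that}\qquad\sigma^2[U]=2\int|\nabla\phi_U|^2\mu_U.
\end{equation}
The divergence acts on each row. We call \emph{flow} an integrable $J\times d$ matrix field~$v$ such that $-\dv v=g$. For example, $\mu_U\nabla\phi_U$ is a flow. Cutting off and mollifying~$u$, we see that every flow satisfies
\begin{equation}\label{eq:ibp}
\int g\cdot u=\int v:\nabla u\quad\text{for all }u\in\mathcal K,\qquad\text{and so}\qquad\W\leq\int|v|.
\end{equation}

\subsection{Value of the infimum}
The following preparatory lemma gathers two classical facts, Thomson's principle and Beckmann's duality.

\begin{lemma}\label{lem:flow}
Let $v$ be a flow. If $U\in\mathfrak U_0$ and $m$ is a positive multiple of~$\mu_U$, then
\begin{equation}\label{eq:thomson}
\sigma^2[U]\leq2\int m\int\frac{|v|^2}{m}.
\end{equation}
In addition, $\W$ is the infimum of $\int|v+w|$ over smooth, compactly supported fields~$w$ with $\dv w=0$.
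\end{lemma}
\begin{proof}
To prove~\eqref{eq:thomson}, we may assume that $\int|v|^2/\mu_U<\infty$. The identity $\int\mu_U\nabla\phi_U:\nabla\psi=\int v:\nabla\psi$ holds for $\psi\in C_{\rm c}^\infty$, hence for $\psi=\phi_U$ by density in~$H^1(\mu_U)$. The Cauchy--Schwarz inequality then gives~\eqref{eq:thomson}.

The infimum in the second claim is at least~$\W$ by~\eqref{eq:ibp}. By the Hahn--Banach theorem, it equals $\int v:\xi$ for some field~$\xi$ with $|\xi|\leq1$ that is orthogonal to all the fields~$w$. By de Rham's theorem, $\xi=\nabla u$ for a Lipschitz map~$u$ on~$\D^d$. (On the torus, $\xi$ has mean zero because $w$ can be constant.) Truncating each component of~$u$ at the levels~$\pm R$ gives a map $u^R\in\mathcal K$, and $\int v:\nabla u=\lim_{R\to\infty}\int v:\nabla u^R\leq\W$ by~\eqref{eq:ibp}.
\end{proof}

\begin{theorem}[Minimal asymptotic variance]\label{thm:value}
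Suppose that $0\in\mathfrak U_0$. Then
\[
\inf_{U\in\mathfrak U_0}\sigma^2[U]=\inf_{U\in C_{\rm c}^\infty(\D^d)}\sigma^2[U]=2\W(g)^2=:\sigma^*.
\]
A potential $U\in\mathfrak U_0$ is a minimizer if and only if $|\nabla\phi_U|$ is constant.
\end{theorem}
\begin{proof}
For $U\in\mathfrak U_0$, equations~\eqref{eq:poisson} and~\eqref{eq:ibp} give
\[
\W\leq\int|\nabla\phi_U|\,\mu_U\leq\sqrt{\sigma^2[U]/2}.
\]
The second inequality is strict unless $|\nabla\phi_U|$ is a constant $c>0$. In that case, using the truncations of $\phi_U/c$ in~\eqref{eq:ibp} gives $\W\geq c$, so that $\sigma^2[U]=2\W^2$.

It remains to approach $2\W^2$ within~$C_{\rm c}^\infty$. Fix $\eps>0$. By Lemma~\ref{lem:flow}, there is a smooth flow $v=\mu\nabla\phi_0+w$, with $w$ compactly supported, such that $\int|v|\leq\W+\eps$. Notice that $\int|v|^2/\mu<\infty$. Choose $\chi\in C_{\rm c}^\infty(\D^d;[0,1])$ such that $\int_{\{\chi<1\}}|v|^2/\mu\leq\eps^2$, and set
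\[
m=\chi\sqrt{|v|^2+\eps^2\mu^2}+(1-\chi)\,\eps\mu,\qquad U=-\log\frac{m}{\eps\mu}\in C_{\rm c}^\infty(\D^d).
\]
Then $m$ is a multiple of~$\mu_U$, it satisfies $\eps\mu\leq m\leq|v|+\eps\mu$, and $m\geq|v|$ on $\{\chi=1\}$. Both integrals in~\eqref{eq:thomson} are therefore at most $\W+2\eps$.
\end{proof}

\begin{remark}
For $J=1$, Kantorovich--Rubinstein duality shows that $\W$ is the Wasserstein distance $W_1(g_+,g_-)$. For $d=1$, the flows are primitives of~$-g$, and we recover~\eqref{eq:clsv}. By the formulas for the functional derivative in \cite[Sections~3.4 and~4.2]{CLSV}, the critical points of~$\sigma^2$ are the potentials for which $|\nabla\phi_U|$ is constant. Every critical point is thus a global minimizer, although $\sigma^2$ need not be convex in~$U$ \cite[Appendix~C]{CLSV}.
\end{remark}

\section{Minimizing the asymptotic variance with a bounded drift}\label{sec:rate}
From now on $\D=\T$, and objects on~$\T^d$ are identified with periodic objects on~$\R^d$. The size of the drift in~\eqref{eq:sde} limits the time step of a numerical scheme, which leads us to consider
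\[
\sigma_L^*=\inf\bigl\{\sigma^2[U]:\ U\in C^\infty(\T^d),\ \|\nabla(V+U)\|_{L^\infty}\leq L\bigr\}.
\]
The upper bound on~$\sigma_L^*$ uses a \emph{minimal flow}, that is, a matrix-valued measure~$\nu$ with $-\dv\nu=g$ and total mass~$\W$. One exists by Lemma~\ref{lem:flow} and weak compactness. For $J=1$, the measure $|\nu|$ is known as the transport density between $g_+$ and~$g_-$. The lower bound uses a \emph{Kantorovich potential}, that is, a maximizer in~\eqref{eq:W}. One exists by the Arzel\`a--Ascoli theorem, and its local structure is described by the following standard lemma.

\begin{lemma}\label{lem:blowup}
Let $J=1$, let $u$ be a Kantorovich potential, and suppose that $g(x)>0$. Then
\begin{equation}\label{eq:hopf}
u(x)=\min\bigl\{u(y)+|x-y|:\ y\in\R^d,\ g(y)\leq0\bigr\}.
\end{equation}
Let $P(x)$ be the set of the vectors $(x-y)/|x-y|$ with $y$ a minimizer. Then, locally uniformly in~$z$,
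\[
\frac{u(x+rz)-u(x)}{r}\xrightarrow[r\to0^+]{}u_x(z):=\min_{p\in P(x)}p\cdot z.
\]
In particular, $u$ is differentiable at~$x$ if and only if $P(x)$ is a singleton.
\end{lemma}
\begin{proof}
The right-hand side of~\eqref{eq:hopf} defines a function $\widetilde u\in\mathcal K$ with $\widetilde u\geq u$ everywhere and $\widetilde u=u$ on $\{g\leq0\}$. Optimality gives $\int g(\widetilde u-u)\leq0$, so $\widetilde u=u$. Near~$x$, the minimum can be restricted to a compact set of points~$y$ at positive distance from~$x$. The limit is then Danskin's formula for the directional derivatives of a minimum of smooth functions. It is locally uniform because $u$ is Lipschitz.
\end{proof}

Let $\varrho$ be the probability density on~$\R^d$ proportional to $\exp(-\sqrt{1+|z|^2})$, let $M_d=\int|z|^2\varrho(z)\,\d z$, and let $\varrho_L(z)=L^d\varrho(Lz)$.

\begin{theorem}[Sharp rate]\label{thm:rate}
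Let $d\geq1$ and $L\geq1$.
\begin{itemize}
\item For any $J\geq1$ and any minimal flow~$\nu$, the smooth potential
\[
U_L=-V-\log\bigl(\varrho_L\star|\nu|+a_L\bigr),\qquad a_L=\frac{M_d\|\nabla g\|_{L^\infty}}{2L^2},
\]
satisfies $|\nabla(V+U_L)|\leq L$ and $\sigma^2[U_L]\leq2\bigl(\W+(2\pi)^da_L\bigr)^2$. Hence $\sigma_L^*-\sigma^*=O(L^{-2})$.
\item Suppose that $J=1$ and that a Kantorovich potential~$u$ has a crease, in the sense that the set~$S$ of points of $\{g\neq0\}$ where $u$ is not differentiable has Hausdorff measure $\mathcal H^{d-1}(S)>0$. Then $\sigma_L^*-\sigma^*\geq cL^{-2}$, with $c>0$ independent of~$L$.
\end{itemize}
\end{theorem}
\begin{proof}
\textbf{First item.} Let $m=\varrho_L\star|\nu|+a_L$. Since $|\nabla\varrho_L|\leq L\varrho_L$, we have $|\nabla\log m|\leq L$. As $\varrho$ is even, Taylor's formula gives $\varrho_L\star g-g=\dv w$, where
\[
w(x)=\int_{\R^d}\int_0^1(1-t)\,\bigl(\nabla g(x-tz)\,z\bigr)\otimes z\;\varrho_L(z)\,\d t\,\d z,\qquad|w|\leq a_L.
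\]
Thus $v=\varrho_L\star\nu+w$ is a flow with $|v|\leq m$, and \eqref{eq:thomson} yields $\sigma^2[U_L]\leq2(\int m)^2$.

\medskip\noindent\textbf{Second item.} Let $U$ be smooth with $|\nabla(V+U)|\leq L$, and set $m=\W\mu_U$ and $v=\mu_U\nabla\phi_U$. Expanding the square and using $\int v\cdot\nabla u=\W$, we obtain
\begin{equation}\label{eq:gap}
\int\frac{|v-m\nabla u|^2}{m}\leq\frac{\sigma^2[U]}{2\W}-2\W+\W=\frac{\sigma^2[U]-\sigma^*}{2\W}.
\end{equation}
We bound the left-hand side from below on balls of radius of order~$1/L$ centered on~$S$.

Changing the signs of $g$ and~$u$ if necessary, we assume that $S\cap\{g>0\}$ has positive measure. Fix a nonnegative $\psi_1\in C_{\rm c}^\infty(B_1(0))$ with $\psi_1(0)>0$ and $\int\psi_1=1$, and let $\psi_0(z)=2^d\psi_1(2z)-\psi_1(z)$, so that $\int\psi_0=0$. For $x\in S\cap\{g>0\}$, the function $u_x$ is concave, Lipschitz, positively homogeneous and not linear. By Liouville's theorem, $-\Delta u_x$ is a nonzero nonnegative measure, and by homogeneity it charges every neighborhood of~$0$. Using Lemma~\ref{lem:blowup}, and then homogeneity again, we deduce that
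\[
\kappa_r(x):=\int\nabla u(x+rz)\cdot\nabla\psi_0(z)\,\d z\xrightarrow[r\to0^+]{}\int\nabla u_x\cdot\nabla\psi_0=\int\nabla u_x\cdot\nabla\psi_1>0.
\]
By countable subadditivity, there are $\kappa\in(0,1]$ and $S'\subset S$ with $\mathcal H^{d-1}(S')>0$ such that, for all $x\in S'$ and $r\leq\kappa$, we have $\kappa_r(x)\geq\kappa$ and $g\geq\kappa$ on~$B_r(x)$.

Let $r=\theta/L$, with $\theta\in(0,\kappa]$ to be fixed. For $x\in S'$, let $b=m(x)$ and $E=\int_{B_r(x)}|v-m\nabla u|^2/m$. The bound on the drift implies that $|m-b|\leq2\theta b$ on~$B_r(x)$. We test the equation $-\dv v=g$ against $\psi_i((\cdot-x)/r)$, divide by~$r^{d-1}$, and apply the Cauchy--Schwarz inequality. This gives, for $i\in\{0,1\}$,
\[
\Bigl|r\int g(x+rz)\psi_i(z)\,\d z-\int(m\nabla u)(x+rz)\cdot\nabla\psi_i(z)\,\d z\Bigr|\leq C\Theta,\qquad\Theta:=\sqrt{Eb\,r^{-d}}.
\]
Taking $i=1$ and then $i=0$, we find a constant $C$, independent of $x$, $\theta$, $L$ and~$U$, such that
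\[
\kappa r-Cb\leq C\Theta,\qquad(\kappa-C\theta)\,b-Cr^2\leq C\Theta.
\]
If $b\leq\kappa r/(2C)$, the first inequality gives $\Theta\geq\kappa r/(2C)\geq b$, so $E=r^d\Theta^2/b\geq cr^{d+1}$. Otherwise $r^2\leq\theta r\leq2C\theta b/\kappa$. We fix $\theta$, depending only on $\kappa$ and~$C$, so small that the second inequality then gives $\kappa b/2\leq C\Theta$. Hence $E\geq c'br^d\geq cr^{d+1}$ in this case too.

Finally, take a maximal $2r$-separated subset of~$S'$. The balls of radius~$2r$ around its points cover~$S'$, which has positive $(d-1)$-dimensional Hausdorff content, so there are at least $cr^{1-d}$ points. The balls of radius~$r$ are disjoint. The left-hand side of~\eqref{eq:gap} is therefore at least a constant times $r^2=\theta^2L^{-2}$.
\end{proof}

\section{Smooth optimal potentials for a class of observables}\label{sec:smooth}
Let $\mathcal G$ be the space of smooth maps $\T^d\to\R^J$ with mean zero. For fixed $V$ and~$(\lambda_j)$, every nonzero $g\in\mathcal G$ is the source of a class of observables, namely $f_j=g_j/(\sqrt{\lambda_j}\mu)$. By Theorem~\ref{thm:value}, the smooth minimizers of~$\sigma^2$ are, up to additive constants, the potentials $U=-V-\log m$ where $(m,u)$ is a smooth solution of the Monge--Kantorovich system
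\begin{equation}\label{eq:MK}
-\dv(m\nabla u)=g,\qquad|\nabla u|=1,\qquad m>0,\qquad\int u=0.
\end{equation}
The correspondence is given by $m=\W\mu_U$ and $\nabla u=\nabla\phi_U/\W$.

We say that a smooth map $u\colon\T^d\to\R^J$ is \emph{bracket-generating} if the vector fields $\nabla u_1,\dots,\nabla u_J$ and their iterated Lie brackets span~$\R^d$ at every point. We denote by $\mathcal R\subset\mathcal G$ the set of sources for which \eqref{eq:MK} has a smooth solution with $u$ bracket-generating. We proceed as follows.
\begin{itemize}
\item We first prove a priori estimates near a bracket-generating solution (Lemma~\ref{lem:apriori}).
\item We then show that the equation $|\nabla u|=1$ has many bracket-generating solutions when $J\geq2$ (Proposition~\ref{prop:flexible}).
\item We deduce from these two facts, respectively, that $\mathcal R$ is open and that it is dense (Theorem~\ref{thm:smooth}).
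\end{itemize}

\subsection{A priori estimates}
We write $\|\cdot\|_s$ for the norm of~$H^s(\T^d)$. Fix $g^0\in\mathcal R$ and a bracket-generating solution $(m^0,u^0)$ of~\eqref{eq:MK} with source~$g^0$. By Lemma~\ref{lem:subelliptic} in the appendix, there are an integer $k\geq3$ and constants $\delta,\tau,C>0$ with the following property. Let
\[
\mathcal N=\bigl\{(m,u)\text{ smooth}:\ \|m-m^0\|_{C^k}+\|u-u^0\|_{C^k}\leq\delta\bigr\}.
\]
For all $(m,u)\in\mathcal N$, it holds that $m\geq\frac12\min m^0$, the map $u$ is bracket-generating, and
\begin{equation}\label{eq:subelliptic}
\forall h\in C^\infty(\T^d),\qquad\|h\|_\tau\leq C\Bigl(\sum_{j=1}^J\|\nabla u_j\cdot\nabla h\|_0+\|h\|_0\Bigr).
\end{equation}
In the spirit of the elliptic regularization of Kohn and Nirenberg~\cite{KN}, we consider for $\eta\in[0,1]$ the system
\begin{equation}\label{eq:reg}
-\dv(m\nabla u)=g,\qquad|\nabla u|^2=1+2\eta\,(m-m^0),\qquad\int u=0.
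\end{equation}
When $g=g^0$, it is solved by $(m^0,u^0)$ for every~$\eta$.

\begin{lemma}\label{lem:apriori}
If $(m,u)\in\mathcal N$ solves~\eqref{eq:reg} for some $\eta\in[0,1]$ and $g\in\mathcal G$, then
\begin{align}
\|u\|_{s+1}+\|m\|_{s-1}&\leq C_s\bigl(1+\|g\|_{s-1}\bigr)\quad\text{for every integer }s\geq2,\label{eq:high}\\
\|u-u^0\|_{L^1}+\|m-m^0\|_{L^1}&\leq C\|g-g^0\|_0^{1/2}.\label{eq:low}
\end{align}
The constants do not depend on $\eta$, $g$ or~$(m,u)$.
\end{lemma}
\begin{proof}
We use that $m$ and~$u$ are bounded in~$C^3$, together with Moser's inequality \cite[Chapter~13, Section~3]{Taylor}:
\begin{equation}\label{eq:moser}
\|\partial^\beta a\,\partial^\gamma b\|_0\leq C\bigl(\|a\|_{L^\infty}\|b\|_n+\|b\|_{L^\infty}\|a\|_n\bigr),\qquad|\beta|+|\gamma|\leq n.
\end{equation}

\noindent\textbf{Step 1: $u$ has two more derivatives than~$m$.} Let $|\alpha|=s$. By Leibniz's formula and the second equation in~\eqref{eq:reg},
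\[
\partial^\alpha(m\nabla u)=m\nabla\partial^\alpha u+\partial^\alpha m\,\nabla u+R_1,\qquad
\nabla u:\nabla\partial^\alpha u=\eta\,\partial^\alpha(m-m^0)-R_2,
\]
where
\[
R_1=\sum_{0<\beta<\alpha}\binom\alpha\beta\partial^\beta m\,\partial^{\alpha-\beta}\nabla u,\qquad
R_2=\frac12\sum_{0<\beta<\alpha}\binom\alpha\beta\partial^\beta\nabla u:\partial^{\alpha-\beta}\nabla u.
\]
Each term of~$R_1$ is a product of a derivative of~$\nabla m$ and a derivative of~$\nabla^2u$, of total order $s-2$. Each term of~$R_2$ is a product of two derivatives of~$\nabla^2u$, also of total order $s-2$. By~\eqref{eq:moser},
\[
\|R_1\|_0\leq C\bigl(\|u\|_s+\|m\|_{s-1}\bigr),\qquad\|R_2\|_1\leq C\|u\|_{s+1}.
\]
We apply $\partial^\alpha$ to the first equation in~\eqref{eq:reg} and test against~$\partial^\alpha u$, which gives
\[
\int m|\nabla\partial^\alpha u|^2+\eta\int\partial^\alpha m\,\partial^\alpha(m-m^0)=\int\partial^\alpha g\cdot\partial^\alpha u-\int R_1:\nabla\partial^\alpha u+\int R_2\,\partial^\alpha m.
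\]
The second term on the left is at least $-\frac14\|\partial^\alpha m^0\|_0^2$. We integrate by parts once in the first and last terms on the right, and sum over~$\alpha$. Since $u$ has mean zero, we obtain
\[
\|u\|_{s+1}^2\leq C+C\bigl(\|g\|_{s-1}+\|u\|_s+\|m\|_{s-1}\bigr)\|u\|_{s+1}.
\]
Interpolating $\|u\|_s$ between $\|u\|_{s+1}$ and $\|u\|_0\leq C$, we arrive at
\begin{equation}\label{eq:step1}
\|u\|_{s+1}\leq C\bigl(1+\|g\|_{s-1}+\|m\|_{s-1}\bigr).
\end{equation}

\noindent\textbf{Step 2: gain of regularity for~$m$.} The first equation in~\eqref{eq:reg} reads $\nabla u_j\cdot\nabla m=-g_j-m\Delta u_j$. For $|\beta|\leq s-1$, we thus have
\[
\nabla u_j\cdot\nabla\partial^\beta m=-\partial^\beta g_j-\partial^\beta(m\Delta u_j)-\sum_{0<\gamma\leq\beta}\binom\beta\gamma\partial^\gamma\nabla u_j\cdot\partial^{\beta-\gamma}\nabla m.
\]
Apart from~$\partial^\beta g_j$, the right-hand side consists of products of a derivative of~$m$ and a derivative of~$\nabla^2u$, of total order~$|\beta|$. Using \eqref{eq:subelliptic} with $h=\partial^\beta m$, then \eqref{eq:moser}, and then \eqref{eq:step1}, we get
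\[
\|m\|_{s-1+\tau}\leq C\bigl(\|g\|_{s-1}+\|u\|_{s+1}+\|m\|_{s-1}\bigr)\leq C\bigl(1+\|g\|_{s-1}+\|m\|_{s-1}\bigr).
\]
Since $\tau>0$ and $\|m\|_0\leq C$, the last term can be absorbed by interpolation. Together with~\eqref{eq:step1}, this proves~\eqref{eq:high}.

\medskip\noindent\textbf{Step 3: proof of~\eqref{eq:low}.} Let $w=u-u^0$ and $h=m-m^0$. We have
\[
m\nabla u-m^0\nabla u^0=\frac{m+m^0}2\,\nabla w+h\,\frac{\nabla u+\nabla u^0}2,\qquad\frac{\nabla u+\nabla u^0}2:\nabla w=\eta h,
\]
and therefore
\begin{equation}\label{eq:energy}
\int\frac{m+m^0}2|\nabla w|^2+\eta\int h^2=\int(g-g^0)\cdot w.
\end{equation}
Thus $\|w\|_1\leq C\|g-g^0\|_0$. As $\|w\|_3\leq C$, interpolation gives $\|w\|_2\leq C\|g-g^0\|_0^{1/2}$. Next, $|h|$ is Lipschitz and $\dv(|h|\nabla u^0)=\sgn(h)\dv(h\nabla u^0)$ almost everywhere. Since $|\nabla u^0|=1$,
\begin{equation}\label{eq:L1}
\int|h|=-\int u^0\cdot\dv\bigl(|h|\nabla u^0\bigr)\leq C\|\dv(h\nabla u^0)\|_0=C\bigl\|g-g^0+\dv(m\nabla w)\bigr\|_0.
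\end{equation}
This proves~\eqref{eq:low}, because $\|g-g^0\|_0$ is bounded when $(m,u)\in\mathcal N$.
\end{proof}

\subsection{Construction of bracket-generating maps}
The next proof adds fast oscillations to a given map, an idea due to Nash~\cite{Nash}, and then corrects the resulting error. The linearized equation is solved by a differential operator, as in Gromov's treatment of underdetermined systems \cite[Section~2.3.8]{Gromov}.

We use the Nash--Moser theorem in the form given in \cite[Part~III, Theorem~1.1.3]{Hamilton}: \emph{a smooth tame map from an open subset of a tame Fr\'echet space to a tame Fr\'echet space is locally surjective if its derivative has a smooth tame family of right inverses.} Spaces of smooth functions on a compact manifold are tame, and nonlinear differential operators between them are smooth tame maps \cite[Part~II]{Hamilton}.

\begin{proposition}\label{prop:flexible}
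Let $J\geq2$. Every $\bar u\in\mathcal K$ is a uniform limit of smooth bracket-generating maps~$u$ that satisfy $|\nabla u|=1$ everywhere.
\end{proposition}
\begin{proof}
After mollifying and scaling, we may assume that $\bar u$ is smooth and $|\nabla\bar u|<1$. Only its first two components will be modified. The letter $B$ denotes a formal iterated bracket in two symbols, and $|B|\geq1$ its length.

\medskip\noindent\textbf{Step 1: oscillating profiles.} For $1\leq i\leq d$, $x\in\T^d$ and $y\in\T$, set
\[
q_i=\partial_i\bar u_1+\ii\,\partial_i\bar u_2,\qquad c_i=\Bigl(|q_i|^2+\frac{1-|\nabla\bar u|^2}d\Bigr)^{1/2},\qquad
\omega_i(x,y)=c_i\,\frac{c_i\e^{\ii y}+q_i}{c_i+\overline{q_i}\,\e^{\ii y}}.
\]
Since $|q_i|<c_i$, the fraction is an automorphism of the unit disk evaluated at~$\e^{\ii y}$. Hence $\omega_i=c_i\e^{\ii\theta_i}$, where $\theta_i$ is real-analytic in~$y$, satisfies $\partial_y\theta_i>0$, and increases by~$2\pi$ over a period. By the mean value property, the average of~$\omega_i$ in~$y$ is~$q_i$. There is thus a smooth $\gamma_i\colon\T^d\times\T\to\mathbb C\simeq\R^2$ with $\partial_y\gamma_i=\omega_i-q_i$.

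Consider the vector fields $Y_1^i=c_i\cos\theta_i\,\partial_y$ and $Y_2^i=c_i\sin\theta_i\,\partial_y$ on~$\T$, with $x$ as a parameter, and write their brackets as $Y_B^i=z_B^i(x,y)\,\partial_y$. We claim that, at every $(x,y)$ and for every~$r$, the vectors $(z_B^i,\partial_yz_B^i)$ with $|B|>r$ span~$\R^2$.

Indeed, $H=[Y_1^i,Y_2^i]=c_i^2(\partial_y\theta_i)\,\partial_y$ does not vanish. In the analytic coordinate~$t$ for which $H=\partial_t$, we have $Y_1^i=\zeta(t)\partial_t$, where $\zeta$ is analytic, periodic and changes sign. Bracketing $n$ times with~$H$ gives $\zeta^{(n)}\partial_t$. The claim does not depend on the coordinate, so if it failed at~$t_0$, there would be real numbers $(\alpha,\beta)\neq(0,0)$ with $\alpha\zeta^{(n+1)}(t_0)+\beta\zeta^{(n)}(t_0)=0$ for all large~$n$. Then $\alpha\zeta'+\beta\zeta$ would be a periodic polynomial, hence a constant. Evaluating it at the extrema of~$\zeta$ gives $\beta=0$, and then $\zeta'=0$, which is a contradiction.

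By compactness, there are integers $0=r_0<r_1<\dots<r_d$ such that, for each~$i$ and at every $(x,y)$,
\begin{equation}\label{eq:span}
\text{the vectors }(z_B^i,\partial_yz_B^i)\text{ with }r_{i-1}<|B|\leq r_i\text{ span }\R^2.
\end{equation}

\noindent\textbf{Step 2: choice of the frequencies.} From now on $y\in\T^d$, and quantities with index~$i$ are evaluated at $(x,y_i)$. We choose positive integers $n_1,\dots,n_d$ inductively so that, for each $l\leq d$ and at every $(x,y)$, the equations
\begin{equation}\label{eq:covector}
\sum_{i=1}^ln_i^{|B|}\bigl(\xi_i\,z_B^i+\xi_0\,\partial_yz_B^i\bigr)=0\qquad\text{for all }|B|\leq r_l
\end{equation}
imply that $\xi_0=\dots=\xi_l=0$. For $l=1$, take $n_1=1$. For $l\geq2$, the equations with $|B|\leq r_{l-1}$ and the induction hypothesis give the first inequality below, and those with $|B|>r_{l-1}$ and~\eqref{eq:span} give the second:
\[
|(\xi_0,\dots,\xi_{l-1})|\leq Cn_l^{r_{l-1}}|(\xi_0,\xi_l)|,\qquad n_l^{r_{l-1}+1}|(\xi_0,\xi_l)|\leq C|(\xi_0,\dots,\xi_{l-1})|.
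\]
The constant $C$ is independent of~$n_l$ and, by compactness, of~$(x,y)$. Any $n_l>C^2$ is therefore suitable.

\medskip\noindent\textbf{Step 3: a two-scale equation.} For $\eps\in\R$, let $D_i=n_i\partial_{y_i}+\eps\partial_{x_i}$. These are commuting vector fields on~$\T^{2d}$. For $w\in C^\infty(\T^{2d};\R^2)$, with the convention that $w_j=0$ for $j\geq3$, define
\[
p_{ji}=\partial_i\bar u_j+D_iw_j,\qquad\Phi(\eps,w)=\sum_{i,j}p_{ji}^2,\qquad\X_j=\sum_ip_{ji}D_i\quad(j=1,2).
\]
Write the brackets of $\X_1$ and~$\X_2$ as $\X_B=\sum_ia_{B,i}D_i$, and let
\[
A_B=\Bigl(a_{B,1},\dots,a_{B,d},\sum_iD_ia_{B,i}\Bigr)\in\R^{d+1}.
\]
At $\eps=0$ and $w=w^0:=\sum_i\gamma_i(x,y_i)/n_i$, we have $p_{1i}+\ii p_{2i}=\omega_i$. Hence $\Phi(0,w^0)=1$ by the choice of the~$c_i$, and $a_{B,i}=n_i^{|B|-1}z_B^i$. Equation~\eqref{eq:covector} with $l=d$ says that $(n_1\xi_1,\dots,n_d\xi_d,\xi_0)$ is orthogonal to the vectors~$A_B$ with $|B|\leq r_d$. By Step~2, these vectors span~$\R^{d+1}$ at every point. Let $\mathcal O$ be the set of pairs $(\eps,w)$ for which this spanning property holds and $\|w-w^0\|_{L^\infty}<1$. It is an open neighborhood of~$(0,w^0)$.

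The derivative of~$\Phi$ in~$w$ is the operator $\dot w\mapsto2(\X_1\dot w_1+\X_2\dot w_2)$, and we now construct a right inverse of it on~$\mathcal O$. With all sums restricted to $|B|\leq r_d$, let
\[
b_B=-A_B^{\mathsf T}\Bigl(\sum_{B'}A_{B'}A_{B'}^{\mathsf T}\Bigr)^{-1}e_{d+1},\qquad\text{so that}\qquad\sum_Bb_BA_B=(0,\dots,0,-1).
\]
Then, for every smooth function~$h$,
\[
\sum_B\X_B(b_Bh)=\sum_iD_i\Bigl(h\sum_Bb_Ba_{B,i}\Bigr)-h\sum_Bb_B\sum_iD_ia_{B,i}=h.
\]
Expanding the commutators, we can write $\X_B=\X_1Q_{B,1}+\X_2Q_{B,2}$, where $Q_{B,j}$ is a noncommutative polynomial in $\X_1$ and~$\X_2$. A right inverse is thus given by $(R(\eps,w)h)_j=\frac12\sum_BQ_{B,j}(b_Bh)$.

The map $(\eps,w)\mapsto(\eps,\Phi(\eps,w))$ on~$\mathcal O$ consequently has a derivative with right inverse
\[
(\dot\eps,h)\mapsto\bigl(\dot\eps,\ R(\eps,w)(h-\dot\eps\,\partial_\eps\Phi)\bigr).
\]
Both the map and this family are given by differential operators in their arguments, so they are smooth and tame. By the Nash--Moser theorem, for every small~$\eps$ there is $w$ such that $(\eps,w)\in\mathcal O$ and $\Phi(\eps,w)=1$.

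\medskip\noindent\textbf{Step 4: conclusion.} Take $\eps=1/N$, with $N$ a large integer, and the corresponding~$w$. Set
\[
\iota(x)=(x,Nn_1x_1,\dots,Nn_dx_d)\in\T^{2d},\qquad u=\bar u+N^{-1}w\circ\iota.
\]
Since $\partial_i(\psi\circ\iota)=N(D_i\psi)\circ\iota$ for every~$\psi$, we have $\partial_iu_j=p_{ji}\circ\iota$, so $|\nabla u|=1$. For the same reason, the bracket~$B$ of $\nabla u_1$ and~$\nabla u_2$ has components $N^{|B|-1}a_{B,i}\circ\iota$. These brackets span~$\R^d$ by definition of~$\mathcal O$. Finally, $\|u-\bar u\|_{L^\infty}=O(1/N)$.
\end{proof}

\subsection{Existence and stability of the optimal potential}
We can now prove the main result of this section.

\begin{theorem}[Smooth minimizers]\label{thm:smooth}
Let $\D=\T$, $d\geq1$ and $J\geq2$.
\begin{itemize}
\item The set $\mathcal R$ is open in~$\mathcal G$ for the $C^\infty$ topology. For $g\in\mathcal R$, the functional $\sigma^2$ has exactly one smooth minimizer~$U_*$, up to an additive constant, and the map $g\mapsto\mu_{U_*}$ is continuous from~$\mathcal R$ to~$C^\infty(\T^d)$.
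\item The set $\mathcal R$ is dense in~$\mathcal G$ for the norm~$\W$. More precisely, let $g\in\mathcal G\setminus\{0\}$, $U\in C^\infty(\T^d)$ and $\eps>0$. Then $U$ is the minimizer for some source $\widetilde g\in\mathcal R$ such that
\begin{equation}\label{eq:backward}
2\W(g-\widetilde g)^2\leq\sigma^2[U]-\sigma^*+\eps,
\end{equation}
where $\sigma^2[U]$ and~$\sigma^*$ refer to the source~$g$.
\end{itemize}
\end{theorem}
\begin{proof}
\textbf{First item.} Let $g^0$, $(m^0,u^0)$ and~$\mathcal N$ be as above. The relations~\eqref{eq:energy} and~\eqref{eq:L1} do not use that $(m,u)\in\mathcal N$. With $\eta=0$ and $g=g^0$, they show that $(m^0,u^0)$ is the only smooth solution of~\eqref{eq:MK} with source~$g^0$. This proves uniqueness.

Fix an integer $s>k+d/2$. If $\|g-g^0\|_s\leq1$, the solutions of~\eqref{eq:reg} in~$\mathcal N$ are bounded in~$H^s$ by~\eqref{eq:high}, and $H^s$ embeds compactly in~$C^k$. In view of~\eqref{eq:low}, there is thus $\delta'\in(0,1]$, independent of~$\eta$, such that every solution of~\eqref{eq:reg} in~$\mathcal N$ with $\|g-g^0\|_s\leq\delta'$ satisfies
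\begin{equation}\label{eq:half}
\|m-m^0\|_{C^k}+\|u-u^0\|_{C^k}\leq\delta/2.
\end{equation}

Fix $g\in\mathcal G$ with $\|g-g^0\|_s\leq\delta'$, and fix $\eta\in(0,1]$. Let $\mathcal T$ be the set of $t\in[0,1]$ for which \eqref{eq:reg} with source $g^0+t(g-g^0)$ has a solution in~$\mathcal N$. This set contains~$0$, and it is closed by~\eqref{eq:high}. To see that it is open, we eliminate~$m$ and consider
\[
\Psi(u)=-\dv\Bigl(\Bigl(m^0+\frac{|\nabla u|^2-1}{2\eta}\Bigr)\nabla u\Bigr),
\]
which is a smooth map between the mean-zero subspaces of $H^{s+1}$ and~$H^{s-1}$. Its derivative at a solution $(m,u)\in\mathcal N$ is
\[
\dot u\mapsto-\dv\bigl(m\nabla\dot u+\eta^{-1}(\nabla u:\nabla\dot u)\nabla u\bigr).
\]
The associated quadratic form $m|\xi|^2+\eta^{-1}(\nabla u:\xi)^2$ is positive definite on matrices~$\xi$. The derivative is therefore an isomorphism, by the Lax--Milgram theorem and elliptic regularity. The inverse function theorem provides solutions for nearby values of~$t$, with $(m,u)$ depending continuously on~$t$ in $C^k\times C^{k+1}$. They are smooth by Schauder theory for strongly elliptic systems, and they lie in~$\mathcal N$ by~\eqref{eq:half}. Hence $\mathcal T=[0,1]$.

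We have obtained a solution of~\eqref{eq:reg} in~$\mathcal N$ with source~$g$, for each $\eta\in(0,1]$. By~\eqref{eq:high}, a subsequence converges in~$C^\infty$ as $\eta\to0$. The limit solves~\eqref{eq:MK} and lies in~$\mathcal N$, so $g\in\mathcal R$. Finally, if $g\to g^0$ in~$C^\infty$, Lemma~\ref{lem:apriori} with $\eta=0$ shows that $m$ stays bounded in every Sobolev space and converges to~$m^0$ in~$L^1$. It thus converges in~$C^\infty$.

\medskip\noindent\textbf{Second item.} Write $\W=\W(g)>0$. By Proposition~\ref{prop:flexible}, there is a bracket-generating map~$u$ with mean zero such that $|\nabla u|=1$ and $\int g\cdot u\geq\W-\eps/(4\W)$. Let $\widetilde g=-\W\dv(\mu_U\nabla u)$. The pair $(\W\mu_U,u)$ solves~\eqref{eq:MK} with source~$\widetilde g$, so $\widetilde g\in\mathcal R$ and its minimizer is~$U$. The field $\mu_U(\nabla\phi_U-\W\nabla u)$ is a flow for $g-\widetilde g$, and so
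\[
2\W(g-\widetilde g)^2\leq2\int|\nabla\phi_U-\W\nabla u|^2\mu_U=\sigma^2[U]-4\W\int g\cdot u+2\W^2\leq\sigma^2[U]-2\W^2+\eps.
\]
This is~\eqref{eq:backward}. Its right-hand side can be made arbitrarily small by Theorem~\ref{thm:value}, which proves density.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{A single observable}
We take $\lambda_1=1$. The first example shows that the second item of Theorem~\ref{thm:rate} applies to an open set of data in every dimension.

\begin{example}
Let $V=0$ and $f=\cos x_1$ on~$\T^d$, with source~$g^0$. Since $\int g^0u=-(2\pi)^{-d}\int\sin x_1\,\partial_1u$, the only Kantorovich potential that vanishes at~$0$ is $u^0=-|x_1|$, for $x_1\in[-\pi,\pi]$. Let $g$ be any source close enough to~$g^0$ in the uniform norm, and let $u$ be a Kantorovich potential for~$g$ with $u(0)=0$. Then $g>0$ on $\{|x_1|\leq3/2\}$, and $\|u-u^0\|_{L^\infty}\leq1/8$ by the Arzel\`a--Ascoli theorem and the uniqueness of~$u^0$.

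If $|x_1|\leq1$ and $p\in P(x)$, then $u(x-p/2)=u(x)-1/2$ by~\eqref{eq:hopf}, and therefore $|x_1-p_1/2|\geq|x_1|+1/4$. It follows that $p_1\neq0$, that $p_1>0$ when $x_1=-1$, and that $p_1<0$ when $x_1=1$. Suppose that $u$ is differentiable at every point of a segment $[-1,1]\times\{x'\}$. Then $P$, which has a closed graph, is single-valued and continuous on it, in contradiction with the intermediate value theorem. Every such segment thus meets~$S$, so $\mathcal H^{d-1}(S)>0$. For all these sources,
\[
cL^{-2}\leq\sigma_L^*-\sigma^*\leq CL^{-2},\qquad L\geq1.
\]
\end{example}

\begin{example}
Let $V=0$ and $f=\sin x_1+\sin x_2$ on~$\T^2$, and let $u=(\arcsin\sin x_1+\arcsin\sin x_2)/\sqrt2\in\mathcal K$. On $[-\pi/2,\pi/2]^2$, the reflection $(x_1,x_2)\mapsto(-x_2,-x_1)$ sends $g_+$ to~$g_-$ along segments on which $u$ decreases at unit speed. The three other squares are treated by symmetry, so $u$ is a Kantorovich potential. We find $\W=2\sqrt2/\pi$ and $\sigma^*/\sigma^2[0]=8/\pi^2$. This is the ratio $0.811$ obtained numerically in \cite[Section~5.2]{CLSV}.
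\end{example}

\subsection{A class of observables}
It is asked in \cite[Section~4.3]{CLSV} whether free energy biasing, that is $U=-V$, minimizes~$\sigma^2$ for some class of observables. The answer is positive for every $V$ and~$d$, and two observables suffice.

\begin{example}
Let $c_1,\dots,c_d$ be distinct positive numbers with $\sum_ic_i^2=1$, and set
\[
u(x)=\sum_{i=1}^dc_i(\sin x_i,-\cos x_i),\qquad(f_1,f_2)=\e^Vu,\qquad\lambda_1=\lambda_2=1.
\]
Then $g=u/Z$, $-\Delta u=u$ and $|\nabla u|=1$. The pair $(1/Z,u)$ solves~\eqref{eq:MK}, so $U=-V$ is a minimizer. Moreover $[\nabla u_1,\nabla u_2]=\sum_ic_i^2\partial_i$, and bracketing $\nabla u_1$ with this field $2n$ times gives $\pm\sum_ic_i^{4n+1}\cos x_i\,\partial_i$. By the invertibility of Vandermonde matrices, the Lie algebra contains each $\cos x_i\,\partial_i$, and likewise each $\sin x_i\,\partial_i$. Thus $g\in\mathcal R$, and all data sufficiently close to $(V,f_1,f_2)$ in~$C^\infty$ have a smooth optimal potential.
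\end{example}

\begin{example}
Consider a stationary Gaussian class, as in \cite[Section~5.3]{CLSV}. It consists of the observables $\cos(n\cdot x)$ and $\sin(n\cdot x)$, both with weight~$\lambda_n$, for $n$ in a finite subset of $\mathbb Z^d\setminus\{0\}$ that spans~$\R^d$. When $V=0$, the function $|\nabla\phi_0|^2=\sum_n\lambda_n|n|^{-2}$ is constant, and the rows of~$\nabla\phi_0$ span~$\R^d$ at every point. The source is therefore in~$\mathcal R$. By Theorem~\ref{thm:smooth}, for any smooth~$V_0$, this class has a smooth optimal potential when $V=\beta V_0$ and the inverse temperature~$\beta$ is small enough.
\end{example}

\section{Conclusions and perspectives for future works}\label{sec:conclusion}
The infimum of the asymptotic variance is $2\W(g)^2$ in every dimension. On the torus, it can be approached at the rate~$L^{-2}$ with a drift bounded by~$L$, and no faster in general. It is attained by a smooth potential for a nonempty open set of data if and only if $J\geq2$.

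The density statement in Theorem~\ref{thm:smooth} concerns a weak norm, and the perturbations used to prove it oscillate rapidly. We have not proved that $\mathcal R$ is dense for the $C^\infty$ topology. We also leave open whether the crease condition of Theorem~\ref{thm:rate} holds for a generic observable, as well as the extension of Theorems~\ref{thm:rate} and~\ref{thm:smooth} to~$\R^d$.

\appendix
\section{Technical auxiliary results}\label{app}
The following estimate is due to H\"ormander~\cite{Hormander}. Since we need it to be uniform under perturbation of the vector fields, we reproduce Kohn's proof~\cite{Kohn}.

\begin{lemma}\label{lem:subelliptic}
Let $u^0$ be bracket-generating. There are $k\geq3$ and $\delta,\tau,C>0$ such that every smooth~$u$ with $\|u-u^0\|_{C^k}\leq\delta$ is bracket-generating and satisfies~\eqref{eq:subelliptic}.
\end{lemma}
\begin{proof}
Let $\X_j=\nabla u_j\cdot\nabla$ and $E(h)=\sum_j\|\X_jh\|_0+\|h\|_0$. By the Jacobi identity and compactness, there is $r$ such that, for $u=u^0$, the brackets $[\X_{j_1},[\X_{j_2},\dots]]$ of length at most~$r$ span~$\R^d$ everywhere. For $k\geq r+2$ and $\delta$ small, this remains true for~$u$, and each $\partial_i$ is a combination of these brackets with coefficients uniformly bounded in~$C^1$. Such coefficients act boundedly on~$H^t$ for $|t|\leq1$. It is therefore enough to prove that each of these brackets~$Y$, of length~$\ell$, satisfies
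\begin{equation}\label{eq:kohn}
\|Yh\|_{t-1}\leq CE(h),\qquad t=2^{1-\ell},
\end{equation}
since then \eqref{eq:subelliptic} holds with $\tau=2^{1-r}$.

This is clear for $\ell=1$. Assume \eqref{eq:kohn} for~$Y$, and let $Y'=[\X_j,Y]$ and $T=(1-\Delta)^{t/2-1}Y'$. Then
\[
\|Y'h\|_{t/2-1}^2=\langle Y'h,Th\rangle=\langle Yh,\X_j^*Th\rangle-\langle\X_jh,Y^*Th\rangle.
\]
We have $\X_j^*T=-T\X_j+S_1$ and $Y^*T=-TY+S_2$, where $T$, $S_1$ and~$S_2$ are pseudodifferential operators of order $t-1\leq0$. Consequently,
\[
\|\X_j^*Th\|_{1-t}\leq CE(h),\qquad\|Y^*Th\|_0\leq C\bigl(\|Yh\|_{t-1}+\|h\|_0\bigr),
\]
and so $\|Y'h\|_{t/2-1}^2\leq CE(h)^2$. The induction involves finitely many operator norms between fixed Sobolev spaces. Each of them is controlled by finitely many seminorms of the symbol, hence by finitely many derivatives of~$u$. The constants are thus uniform once $k$ is large enough.
\end{proof}

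\end{document}
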